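# Optimal Compromises between Pessimism and Optimism for Backward Induction with Binary Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Shenoy unified pessimistic and optimistic possibilistic utility by means of a scale of pairs $\langle\lambda,\mu\rangle$. They suggested that such pairs also suit belief functions and interval probabilities. We determine how much of the unification survives there, for finite decision trees solved by backward induction on pairs. Suppose that every probability interval may occur. Then a rule can secure, in every tree, a fraction $p$ of the optimist's best value and at most $1/q$ times the pessimist's least risk if and only if $p+q\le1$. For $0<p<1$ and $q=1-p$, the deterministic rules that do so are exactly those maximizing
$$W_p=\min\bigl(\lambda,\;1-(1-p)\mu\bigr).$$
In a pointwise worst-case comparison, every deterministic rule is matched or beaten by a rule maximizing some $W_p$, $0\le p\le1$. Every non-extreme Hurwicz rule is beaten by pure pessimism. We also find the attainable pairs $(p,q)$ for every imprecise subcalculus of the two theories. The exact unification $p=q=1$ is attainable in such a subcalculus precisely when its scale obeys the possibilistic constraint $\max(\lambda,\mu)=1$.

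## 1 Introduction

This paper asks whether one decision rule can serve both a pessimist and an optimist when uncertainty is described by two numbers.

For possibility theory the answer is known. Dubois *et al.* [4] axiomatized a pessimistic and an optimistic utility, and Giang and Shenoy [8] combined them into a binary utility. A lottery is valued by a pair $\langle\lambda,\mu\rangle$, the possibilities of the best and the worst prize in an equivalent standard lottery. The optimist wants a large $\lambda$ and the pessimist a small $\mu$. Since $\max(\lambda,\mu)=1$, these wishes never conflict. Backward induction, which is valid for this utility [6], therefore finds a plan that is optimal for both.

Giang and Shenoy point out that belief functions and interval probabilities also use two numbers, and they suggest binary utility as the appropriate response to all such theories. Denœux and Shenoy [3] later axiomatized a pair-valued utility for belief functions. Their preference order is partial, because the two coordinates can now conflict. The usual way to obtain a complete order is a Hurwicz-type average, as in Jaffray [11].

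Earlier work on sequential problems has concentrated on when backward induction is exact. Exactness is tied to the independence axiom [9], and it has been studied for lower previsions [10] and for Markov decision processes with uncertain transitions [1]. The Hurwicz criterion is not exact. The remedies proposed include committing to a plan at the root [12] and, under pure ignorance, replacing the average by a uninorm [7]. We know of no earlier work that asks which compromise loses least under backward induction.

We answer that question for finite trees and for rules that choose by looking at the pairs of the options. Write a pair as an interval $[a,b]=[1-\mu,\lambda]$ of expected utilities. When all intervals may occur, the best rules in the worst-case sense maximize
$$\min\bigl(b,\;p+(1-p)a\bigr),$$
where $p$ is the value assigned to total ignorance. Their loss is bounded independently of the depth of the tree.

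Section 2 recalls binary utility and defines rules and guarantees. Section 3 finds the attainable guarantees and proves a representation theorem for the optimal rules. Section 4 compares these rules with the Hurwicz, randomized and extreme rules, and gives an example. Section 5 concludes.

## 2 Binary Utility and Decision Trees

### 2.1 Calculi

A *standard lottery* has only the best and the worst prize as outcomes. We identify it with the pair $s=\langle\lambda_s,\mu_s\rangle$ of upper degrees (possibilities, plausibilities or upper probabilities) of these two prizes. Following the continuity axiom of [8], we assume that each prize has been replaced by a standard lottery. We write
$$\top=\langle1,0\rangle,\qquad \bot=\langle0,1\rangle,\qquad e=\langle1,1\rangle,\qquad d_x=\langle x,1-x\rangle$$
for the best prize, the worst prize, total ignorance, and a precise chance $x$ of the best prize.

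A *chance operator* is a continuous nondecreasing map $\Phi:[0,1]^k\to[0,1]$ with $\Phi(0,\dots,0)=0$, $\Phi(1,\dots,1)=1$ and
$$\Phi(\theta x)\ge\theta\,\Phi(x)\qquad\text{for }0\le\theta\le1. \tag{1}$$
It reduces a compound lottery coordinatewise:
$$\Phi[s_1,\dots,s_k]\stackrel{\rm def}{=}\langle\Phi(\lambda_{s_1},\dots,\lambda_{s_k}),\ \Phi(\mu_{s_1},\dots,\mu_{s_k})\rangle .$$
Three kinds of operator concern us.

- *Possibilistic:* $\Phi(x)=\max_i\min(\pi_i,x_i)$ for a possibility distribution $\pi$. This gives the utility $QU$ of [8].
- *Credal:* $\Phi(x)=\max_{P\in K}\sum_iP_ix_i$ for a nonempty compact set $K$ of probability distributions. Composing such operators means that a distribution is selected separately at each node, as in [5].
- *Evidential:* $\Phi(x)=\sum_Am(A)\bigl(1-\prod_{i\in A}(1-x_i)\bigr)$ for a mass function $m$. This is reduction by conditional embedding and Dempster's rule [3]. Here (1) holds because $\Phi(\theta x)$ is concave in $\theta$.

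A *calculus* consists of a family of chance operators and a *scale* $U\subseteq[0,1]^2$ that contains $\top,\bot$ and is closed under the operators. The calculus of [8] has the scale $U_V=\{\langle\lambda,\mu\rangle\in V^2:\max(\lambda,\mu)=1\}$. Credal and evidential operators preserve the triangle
$$T\stackrel{\rm def}{=}\{\langle\lambda,\mu\rangle\in[0,1]^2:\lambda+\mu\ge1\},$$
whose vertices are $\top,\bot,e$. A pair in $T$ is *imprecise* if $\lambda+\mu>1$.

As in [8], a pair can also serve as the weight of a mixture. Let $w=\langle r,1-l\rangle\in T$, so that the first branch has probability interval $[l,r]$. The corresponding operator is
$$\Phi_w(x,y)=lx+(1-r)y+(r-l)J(x,y), \tag{2}$$
where $J(x,y)=\max(x,y)$ in the credal case and $J(x,y)=x+y-xy$ in the evidential case. We abbreviate $\Phi_w[s,t]$ to $w[s,t]$. In both cases $d_\theta[s,t]=\theta s+(1-\theta)t$, and for $s=\langle\lambda,\mu\rangle$,
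$$\begin{aligned}
w[s,\bot]&=\langle r\lambda,\ 1-l+l\mu\rangle,\\
w[s,\top]&=\langle 1-l+l\lambda,\ r\mu\rangle,\\
w[\top,s]&=\langle r+(1-r)\lambda,\ (1-l)\mu\rangle .
\end{aligned}\tag{3}$$

A calculus is *numerical* if its operators are all credal or all evidential, $U\subseteq T$, and it contains $\Phi_w$ for each $w\in U$. A numerical calculus is *imprecise* if $U$ contains an imprecise pair, and *full* if $U=T$.

### 2.2 Rules and Guarantees

A *decision tree* $D$ is a finite tree whose leaves carry pairs in $U$. Each other node is either a decision node or a chance node carrying an operator of the calculus. A *plan* selects one child at each decision node, and its value is the pair obtained by reduction.

Let $\lambda^*(D)$ be the largest $\lambda$ and $\mu^*(D)$ the smallest $\mu$ among the values of plans. These are the optimist's best value and the pessimist's least risk. By monotonicity, each is computed by applying $\Phi$ at chance nodes and taking a maximum, respectively a minimum, at decision nodes. In a credal tree whose leaves $d_x$ stand for utilities $x$, the numbers $\lambda^*$ and $1-\mu^*$ are the maximax and maximin expected utilities.

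A *rule* $c$ selects an element $c(N)$ from each finite nonempty set $N\subseteq U$. We assume no transitivity, monotonicity or continuity. Backward induction applies $c$ to the set of values of the children of each decision node. It returns a plan, whose value we denote by $v_c(D)=\langle\lambda_c(D),\mu_c(D)\rangle$.

For $p,q\in[0,1]$, we say that $c$ has *guarantee* $(p,q)$ if, for every tree $D$,
$$\lambda_c(D)\ge p\,\lambda^*(D)\qquad\text{and}\qquad q\,\mu_c(D)\le\mu^*(D). \tag{4}$$
The same inequalities then hold at every node of the tree. The binary possibilistic utility has guarantee $(1,1)$.

We say that $s$ *dominates* $t$ if $\lambda_s\ge\lambda_t$ and $\mu_s\le\mu_t$, and does so *strongly* if both inequalities are strict. On $U_V$, dominance is the linear order of [8], as Weng [16] observed.

## 3 Unified Utility for Binary Uncertainty

### 3.1 Attainable Guarantees

We begin with two lemmas. The first uses series-parallel amplification, an idea that goes back to Moore and Shannon [13].

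**Lemma 1** *In an imprecise numerical calculus, $e$ lies in the closure of $U$.*

**Proof:** Let $w=\langle r,1-l\rangle\in U$. Iterating $w[\cdot,\bot]$ from $\top$, and $w[\top,\cdot]$ from $\bot$, shows that $U$ contains
$$w^{\wedge n}=\langle r^n,\,1-l^n\rangle,\qquad w^{\vee n}=\langle1-(1-r)^n,\,(1-l)^n\rangle. \tag{5}$$
Take $w$ imprecise, fix $l<\theta<r$, and put $k=\lceil\theta^{-n}\rceil$. Then $kr^n\to\infty$ and $kl^n\to0$ as $n\to\infty$. Hence
$$(w^{\wedge n})^{\vee k}=\langle1-(1-r^n)^k,\ (1-l^n)^k\rangle\to e.\qquad∎$$

For an arbitrary calculus and given $p,q\in[0,1]$, define
$$g(x)\stackrel{\rm def}{=}\inf\{\mu_s:s\in U,\ \lambda_s\le x\},\qquad R(s)\stackrel{\rm def}{=}\max\bigl(q\mu_s,\ g(\lambda_s)\bigr). \tag{6}$$
Since $\bot\in U$, the function $g$ is defined on all of $[0,1]$. It is nonincreasing, and $g(\lambda_s)\le\mu_s$ for $s\in U$.

**Lemma 2** *Suppose that $c(N)$ always both minimizes $R$ and maximizes $\min(\lambda,p)$ over $N$. Then, for every tree $D$,*
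$$\lambda_c(D)\ge p\,\lambda^*(D)\qquad\text{and}\qquad R(v_c(D))\le\mu^*(D). \tag{7}$$

**Proof:** We first show that every operator of the calculus satisfies
$$g(\Phi(x_1,\dots,x_k))\le\Phi(g(x_1),\dots,g(x_k)). \tag{8}$$
Choose $s_i\in U$ with $\lambda_{s_i}\le x_i$ and with $\mu_{s_i}$ arbitrarily close to $g(x_i)$. The pair $\Phi[s_1,\dots,s_k]$ is in $U$ and has first coordinate at most $\Phi(x)$. Its second coordinate is arbitrarily close to the right side of (8). This proves (8).

We prove (7) by induction on $D$. It is clear at a leaf. Otherwise, let $\lambda,\mu,\lambda^*,\mu^*$ denote the vectors of the corresponding quantities for the children of the root.

At a chance node, the induction hypothesis, (1) and (8) give
$$\begin{aligned}
\Phi(\lambda)&\ge\Phi(p\lambda^*)\ge p\,\Phi(\lambda^*),\\
q\,\Phi(\mu)&\le\Phi(q\mu)\le\Phi(\mu^*),\\
g(\Phi(\lambda))&\le\Phi(g(\lambda_1),\dots,g(\lambda_k))\le\Phi(\mu^*).
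\end{aligned}$$
Together these are (7).

At a decision node, let $s$ be the selected value. For every child $i$,
$$\lambda_s\ge\min(\lambda_i,p)\ge p\lambda_i^*,\qquad R(s)\le R(\langle\lambda_i,\mu_i\rangle)\le\mu_i^* .$$
Taking the maximum, respectively the minimum, over $i$ gives (7). ∎

The next theorem says that, for deterministic rules, deep trees create no obstacle beyond those already present in a single choice.

**Theorem 1** *Let $p,q\in[0,1]$, and consider the condition*
$$\lambda\ge p\ \text{ or }\ \mu\ge q\qquad\text{for every }\langle\lambda,\mu\rangle\in U. \tag{9}$$

*(i) In any calculus satisfying (9), there is a linear order on $U$, extending dominance, whose maximization has guarantee $(p,q)$.*

*(ii) In an imprecise numerical calculus, a rule with guarantee $(p,q)$ exists only if (9) holds.*

**Proof:** (i) Rank pairs by smaller $R$, then by larger $\lambda$, then by smaller $\mu$. This linear order extends dominance. Let $s$ be the best element of $N$. By Lemma 2, it is enough to show that $s$ maximizes $\min(\lambda,p)$.

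If it does not, then $\lambda_s<p$ and $\lambda_s<\lambda_t$ for some $t\in N$. Condition (9) gives $g(\lambda_s)\ge q$, so
$$R(s)\ge g(\lambda_s)\ge\max(q,g(\lambda_t))\ge R(t).$$
Thus $t$ is ranked above $s$, a contradiction.

(ii) Suppose $s\in U$ has $\lambda_s<p$ and $\mu_s<q$. By Lemma 1, some $t\in U$ has $p\lambda_t>\lambda_s$ and $q\mu_t>\mu_s$. In a single choice between $s$ and $t$, selecting $s$ violates the first inequality of (4), and selecting $t$ violates the second. ∎

For a full calculus, (9) says that $p+q\le1$.

Smaller calculi can do better. Consider the credal calculus generated from $\top,\bot$ by one coin with probability interval $[1-r,r]$, where $1/2<r<1$. Santha and Vazirani [14] showed that any Boolean function of tosses of such a coin takes one of its two values with upper probability at least $r$. So this calculus has a rule with guarantee $(r,r)$.

### 3.2 The Optimal Rules

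Throughout this subsection the calculus is full. Then $g(x)=1-x$, and for $q=1-p$ we have $R=1-W_p$, where
$$W_p(\langle\lambda,\mu\rangle)\stackrel{\rm def}{=}\min\bigl(\lambda,\ 1-(1-p)\mu\bigr). \tag{10}$$
Let $c_p$ be the rule of Theorem 1. It maximizes $W_p$, with ties going to larger $\lambda$ and then to smaller $\mu$. Thus $c_0$ is the pure pessimist and $c_1$ the pure optimist. Every $c_p$ agrees on $U_V$ with the order of [8].

The ratios in (4) are only one way to measure loss. To compare rules without fixing such a measure, we define the *profile* of $c$ as the pair of functions
$$F_c^+(s)\stackrel{\rm def}{=}\sup_{D:\,v_c(D)=s}\lambda^*(D),\qquad F_c^-(s)\stackrel{\rm def}{=}\sup_{D:\,v_c(D)=s}\bigl(1-\mu^*(D)\bigr). \tag{11}$$
When the rule returns $s$, these are the sharpest possible bounds on what the optimist and the pessimist could have obtained.

We call $c$ *at least as reliable* as $c'$ if $F_c^+\le F_{c'}^+$ and $F_c^-\le F_{c'}^-$ on $T$. We call it *more reliable* if, in addition, the profiles differ. Borrowing Wald's term [15], we call a rule *admissible* if no rule is more reliable.

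**Lemma 3** *The profile $F^\pm$ of any rule $c$ has the following properties.*

*(a) $\lambda_s\le F^+(s)\le1$ and $1-\mu_s\le F^-(s)\le1$.*

*(b) $F^+$ and $F^-$ are concave.*

*(c) $F^\pm(c(N))\ge F^\pm(t)$ for all $t\in N$. Hence $F^+(s)>F^+(t)$ implies $F^-(s)\ge F^-(t)$.*

*(d) $F^+(\langle\lambda,1\rangle)\ge F^+(\langle\lambda,\mu\rangle)$.*

**Proof:** For (a), use the tree with the single leaf $s$.

For (b), join two trees by a chance node of weight $d_\theta$. This averages each of $v_c$, $\lambda^*$ and $\mu^*$ with weights $\theta$ and $1-\theta$.

For (c), take any $D$ with $v_c(D)=t$. Form a decision node whose children are $D$ and leaves for the other elements of $N$. The new tree has value $c(N)$, and every plan of $D$ is available in it. The second assertion follows by taking $N=\{s,t\}$, from which $c$ must select $s$.

For (d), let $v_c(D)=\langle\lambda,\mu\rangle$. By (3), the tree $e[D,\bot]$ has value $\langle\lambda,1\rangle$ and the same $\lambda^*$ as $D$. ∎

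Define the *index* of $c$ as $\inf\{x:F_c^+(d_x)=1\}$. The set contains $1$, so the index lies in $[0,1]$. Put $G_p(s)=\min(1,\lambda_s/p)$ for $p>0$. Put $G_0(\bot)=0$ and $G_0(s)=1$ for $s\ne\bot$.

**Lemma 4** *If $c$ has index $p$, then $F_c^+\ge G_p$ and $F_c^-\ge W_p$. If moreover $F_c^+\le G_{p'}$ and $F_c^-(e)\le p'$ for some $p'\in[0,1]$, then $p'=p$.*

**Proof:** By concavity, $I=\{x:F^+(d_x)=1\}$ is an interval with endpoints $p$ and $1$. For $x\in I$, properties (d) and (b) show that $F^+=1$ on the whole section $\{\lambda=x\}$ of $T$. In particular, $F^+(s)=1$ whenever $\lambda_s>p$.

If $0<\lambda_s\le x\in I$, then $s$ is a convex combination of $\bot$ and a point of that section, the latter having weight $\lambda_s/x$. So $F^+(s)\ge\lambda_s/x$. Letting $x$ tend to $p$ within $I$ completes the proof that $F^+\ge G_p$.

We turn to $F^-$. If $p=0$, then $W_0=1-\mu$ and (a) suffices. Let $p>0$ and put $z=\langle p,1\rangle$. For $x<p$ we have $F^+(z)=F^+(e)=1>F^+(d_x)$. By (c) and (a), both $F^-(z)$ and $F^-(e)$ are at least $x$. Hence both are at least $p=W_p(z)=W_p(e)$. By (a), we also have $F^-\ge W_p$ at $\top$ and $\bot$.

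Now $T$ is the union of
$$T_1=\operatorname{conv}\{\bot,z,\top\}\qquad\text{and}\qquad T_2=\operatorname{conv}\{z,e,\top\}. \tag{12}$$
Comparing the two terms of (10) at the vertices shows that $W_p=\lambda$ on $T_1$ and $W_p=1-(1-p)\mu$ on $T_2$. On each piece, the concave function $F^-$ is at least the affine function $W_p$ at the vertices, and therefore everywhere.

For the last assertion, $p=W_p(e)\le F^-(e)\le p'$. If $p<x<p'$, then $1=F^+(d_x)\le G_{p'}(d_x)<1$, which is impossible. ∎

We can now prove the representation theorem.

**Theorem 2** *Let the calculus be full, either credal or evidential.*

*(i) For $0\le p\le1$, the profile of $c_p$ is $(G_p,W_p)$.*

*(ii) For every rule $c$, some $c_p$ is at least as reliable as $c$. A rule is admissible iff its profile is $(G_p,W_p)$ for some $p\in[0,1]$.*

*(iii) For $0<p<1$, the following are equivalent:*

- *(A) $c$ has guarantee $(p,1-p)$;*
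- *(B) $c$ has profile $(G_p,W_p)$;*
- *(C) $c(N)$ maximizes $W_p$ over $N$, for every $N$.*

**Proof:** (i) Since $1-(1-p)\mu\ge p$, we have $\min(W_p,p)=\min(\lambda,p)$. So Lemma 2 applies to every rule that maximizes $W_p$. It gives $F^-\le W_p$ and, if $p>0$, also $F^+\le G_p$.

For $c=c_0$, the bound $F^+\le G_0$ says that $\lambda_c(D)=0$ implies $\lambda^*(D)=0$. We check this by induction, the case of a leaf being trivial. At a decision node, $c_0$ selects $\bot$ only if every option is $\bot$. At a chance node, the induction hypothesis gives $\theta\in(0,1]$ with $\theta\lambda_i^*\le\lambda_i$ for all children $i$. Then $\theta\,\Phi(\lambda^*)\le\Phi(\lambda)=0$ by (1).

In all cases, Lemma 4 now shows that the index is $p$ and that both bounds are equalities.

(ii) If $c$ has index $p$, then $c_p$ is at least as reliable as $c$, by Lemma 4 and (i). So an admissible rule has profile $(G_p,W_p)$. Conversely, suppose a rule has $F^+\le G_p$ and $F^-\le W_p$. By Lemma 4 it has index $p$ and exactly the profile $(G_p,W_p)$. So that profile cannot be improved.

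(iii) The proof of (i) shows that (C) implies (B). Lemma 3(c), applied to $F^-=W_p$, shows that (B) implies (C). That (B) implies (A) is immediate from (10) and (11).

Assume (A). Then $F^+\le G_p$ and $F^-\le1-(1-p)\mu$, so $F^-(e)\le p$. By Lemma 4 the index is $p$, and
$$F^+=G_p,\qquad W_p\le F^-\le1-(1-p)\mu .$$
This gives $F^-=W_p$ on $T_2$.

On $T_1$, the function $f=F^--\lambda$ is concave and nonnegative. Let $y$ be the midpoint of $z$ and $d_p$. Then $\lambda_y=p$, and $y$ is an interior point of $T_1$ because $0<p<1$.

Whenever $\lambda_s<p$ we have $F^+(s)<1=F^+(e)$, so $F^-(s)\le F^-(e)=p$ by Lemma 3(c). A concave function is continuous in the interior of its domain. Hence $F^-(y)\le p$, that is, $f(y)=0$.

A nonnegative concave function that vanishes at an interior point vanishes identically. So $F^-=\lambda=W_p$ on $T_1$, which proves (B). ∎

Part (iii) derives a utility function from a performance requirement, with no ordering assumed. The utility also has a direct meaning: $W_p(s)$ is the supremum of what a pessimist could have secured over all trees in which the rule returns $s$.

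The attitude to uncertainty is carried by the single number $p=W_p(e)$, the precise chance that is worth as much as total ignorance. Prospects whose upper value is below $p$ are ranked by that upper value. Prospects in $T_2$, which have ample upper value, are ranked by their risk.

## 4 Hurwicz, Randomized or Extreme Rules

We first consider rules that let the two coordinates compensate for each other.

**Corollary 1** *In a full calculus, let $c$ maximize a continuous function $H$ such that $H(e)>H(\bot)$ and $H(d_x)>H(\langle x,1\rangle)$ for $0<x\le1$. Then $c$ has no guarantee with $p>0$, and the pure pessimist $c_0$ is more reliable than $c$.*

**Proof:** Suppose the index $p$ of $c$ is positive. By continuity, $c$ selects $d_x$ over $z=\langle p,1\rangle$ for some $x<p$. Lemmas 3(c) and 4 give $F^+(d_x)\ge F^+(z)=1$, contrary to the definition of the index.

So the index is $0$. Hence $F^+=1$ at pairs with arbitrarily small $\lambda$, and $c_0$ is at least as reliable as $c$. Finally, $c$ selects $e$ over $d_x$ for some small $x>0$. Thus $F^-(e)\ge x>0=W_0(e)$, and the profiles differ. ∎

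The corollary covers the Hurwicz criterion $\gamma(1-\mu)+(1-\gamma)\lambda$ for all $0<\gamma<1$, including the pignistic value $\gamma=1/2$. It also covers the plausibility transform $\lambda/(\lambda+\mu)$ of [2]. In the worst case these rules cost the pessimist something and gain the optimist nothing.

**Example:** Let $D_0$ be the leaf $e$. Let $E_k$ be a decision between continuing into $D_{k-1}$ and taking the precise chance $(.6)^k$, and let $D_k=e[E_k,\bot]$. The plan that always continues has value $\langle1,1\rangle$.

Consider the Hurwicz rule with $\gamma=1/2$. If $D_{k-1}$ has value $\langle(.6)^{k-1},1\rangle$, its score is $.5\,(.6)^{k-1}<(.6)^k$. So the rule takes the precise chance, and $D_k$ has value $\langle(.6)^k,1\rangle$. At $k=10$ it returns about $\langle.006,1\rangle$. It has given up almost all hope of the best prize without reducing its risk.

The rule $c_{1/2}$ also values $e$ at $.5$ and each $d_x$ at $x$. It takes $d_{.6}$ in $E_1$. From then on it continues, because $W_{1/2}(\langle.6,1\rangle)=.5>.36$. It returns $\langle.6,1\rangle$ for every $k\ge1$. ∎

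A *randomized rule* assigns to each $N$ a probability distribution on $N$, and the decision node receives the corresponding average of the pairs. The proof of Theorem 1(ii) does not cover such rules, but in a full calculus the bound still holds.

**Theorem 3** *In a full calculus, a randomized rule with guarantee $(p,q)$ satisfies $p+q\le1$.*

**Proof:** We may assume $p>0$. Let $p_0=\inf\{\lambda_c(D):\lambda^*(D)=1\}$, so that $p_0\ge p$. Fix $0\le x<p_0$ and $\varepsilon>0$. Choose $D$ with $\lambda^*(D)=1$ and $\lambda_c(D)<p_0+\varepsilon$. Replacing $D$ by $e[D,\bot]$, we may assume $\mu_c(D)=1$.

Let $D'$ be a decision between $D$ and $d_x$, and let $\tau$ be the probability that the rule gives to $d_x$. Since $\lambda^*(D')=1$,
$$p_0\le\lambda_c(D')\le p_0+\varepsilon-\tau(p_0-x).$$
So $\tau\le\varepsilon/(p_0-x)$. The guarantee gives
$$q(1-\tau)\le q\,\mu_c(D')\le\mu^*(D')\le1-x.$$
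Let $\varepsilon\to0$ and then $x\to p_0$. We obtain $q\le1-p_0\le1-p$. ∎

As the example shows, $c_p$ can return a dominated plan. We now show that every compromise does so. Call $s,t$ a *conflict* if $\lambda_s<\lambda_t$ and $\mu_s<\mu_t$. We call $s$ its *safer* member and $t$ its *bolder* member.

**Theorem 4** *Let a numerical calculus contain a pair with both coordinates below $1$. Suppose a rule selects the safer member of one conflict and the bolder member of another. Then it returns a strongly dominated plan in some tree with two decision nodes.*

**Proof:** The bolder member $t$ of a conflict is imprecise. Let $w_0\in U$ have both coordinates below $1$. If $w_0$ is imprecise, put $w=w_0$. Otherwise $w_0=d_\theta$ with $0<\theta<1$, and we put $w=\theta t+(1-\theta)w_0\in U$. In either case $w=\langle r,1-l\rangle$ with $0<l<r<1$.

Let $X$ be the decision node for the first conflict, wrapped $n$ times in $w[\cdot,\bot]$. Let $Y$ be the decision node for the second, wrapped $n$ times in $w[\cdot,\top]$. By (3), reversing the rule's choices changes the values of $X$ and $Y$ by
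$$(r^na,\ l^nb)\qquad\text{and}\qquad(-l^na',\ -r^nb')$$
respectively, where $a,b,a',b'>0$ do not depend on $n$.

By (2), the slopes of $\Phi_w$ in each argument lie between $\kappa=\min(l,1-r)>0$ and $1$. In the tree $w[X,Y]$, reversing both choices therefore raises $\lambda$ by at least $\kappa r^na-l^na'$. It lowers $\mu$ by at least $\kappa r^nb'-l^nb$. Both amounts are positive for large $n$. ∎

The safer member of a conflict is the more specific one. Always selecting it amounts to the uncertainty aversion axiom of [4], restricted to conflicts, and always selecting the bolder member amounts to uncertainty attraction. These are the two axioms that Giang and Shenoy removed. In the calculi of Theorem 4, anyone who insists on undominated plans must accept one of them. The conclusion is similar in spirit to the exactness results of [1, 9], but the proof needs neither an ordering nor precise chance nodes.

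**Corollary 2** *For an imprecise numerical calculus, the following are equivalent.*

*(i) $\max(\lambda,\mu)=1$ throughout $U$.*

*(ii) Some rule has guarantee $(1,1)$.*

*(iii) Some rule has a guarantee with $p,q>0$ and never returns a strongly dominated plan.*

**Proof:** By Theorem 1, (i) implies (ii). Clearly (ii) implies (iii).

Assume that (iii) holds and (i) fails. As in the last proof, $U$ contains $w=\langle r,1-l\rangle$ with $0<l<r<1$.

For large $n$, the pair $w^{\wedge n}$ has $\lambda<p$ and $\mu<1$. It conflicts with any pair close enough to $e$, and such pairs exist in $U$ by Lemma 1. For a close enough pair, the guarantee forces the rule to select the bolder member.

Likewise, $w^{\vee n}$ has $\mu<q$ and $\lambda<1$ for large $n$. In its conflict with a pair close enough to $e$, the guarantee forces the safer member. Theorem 4 now contradicts (iii). ∎

Condition (i) is not confined to possibilistic operators. It is preserved by every credal set that contains a point mass. It is also preserved by every mass function whose focal sets intersect pairwise: if both coordinates of the result were below $1$, one focal set would have all $\lambda_i<1$ and another all $\mu_i<1$, and these two sets would be disjoint.

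## 5 Conclusion

Among imprecise numerical calculi, the exact unification of Giang and Shenoy holds precisely when one of the two numbers always equals $1$. Theorem 1 gives the attainable guarantees for all the others. When every interval may occur, the rules $c_p$ realize exactly the admissible profiles. For $0<p<1$, the guarantee $(p,1-p)$ determines the rule up to ties, and randomization cannot improve that guarantee.

These are worst-case statements over finite trees of unbounded depth, with utility normalized by fixed best and worst prizes. They do not compare the rules on typical problems. The description of all admissible rules is proved only for deterministic rules in full calculi, and we leave the smaller calculi open.
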